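# Short Proofs for Smartphone Collaboration under Asymmetrically Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Kubo, Sugiyama, Huang, Hasegawa and Walrand studied two ways for a master to recruit smartphone users whose costs are private. For *data acquisition*, a reward $R$ is shared if at least $n_0$ of $N$ users collaborate, and their central theorem says that the users follow a unique common cost threshold. We prove this theorem without derivatives or auxiliary results, by writing down a sum that is monotone term by term. We assume that $n_0<N$ and that the cost distribution $F$ is continuous with $F(R/n_0)>0$. These conditions are weaker than those used in the original proof.

For *distributed computing*, their principal theorem describes which user types an optimal contract hires. Its formula is false in general. For positive type probabilities and capacities, we find the hired types by two perturbations of the contract. The original formula holds exactly when the set it defines is closed under passing to higher types.

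**Index Terms:** Data acquisition, distributed computing, threshold equilibrium, rule of signs, contract theory.

## 1 Introduction

Many smartphone services need the help of users whose costs the provider cannot observe. Duan *et al.* [1] model two such applications, and call the provider the *master*.

In *data acquisition*, the master offers a total reward that is paid only if enough users collaborate. An additional collaborator makes success more likely but reduces everybody's share. A user's expected payoff is therefore not monotone in the participation of the others, and uniqueness of the equilibrium threshold needs an argument. We take this result, [1, Theorem 4], as the main theorem of that paper.

In *distributed computing*, the master offers a menu of tasks and rewards. The principal result, [1, Theorem 9], is reached through a characterization of feasible contracts, a formula for the rewards, and first-order conditions. We treat this theorem as well.

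Our results are the following.

- *A short proof of the threshold theorem:* Suppose that $n_0<N$, $F$ is continuous, and $F(R/n_0)>0$. Dividing the payoff by the probability of success leaves a strictly decreasing function of the threshold. This gives existence, uniqueness among symmetric equilibria, and the bounds together (Theorem 1). Appendix A contains the whole proof.

- *Consequences of the same argument:* If also $F(R/N)<1$, the threshold is strictly monotone in $R$, $N$ and $n_0$ (Theorem 2). Distributions with atoms are covered if indifferent users may randomize and costs below $R/n_0$ have positive probability (Proposition 1).

- *A corrected contract theorem:* For positive type probabilities and capacities, we identify the hired types directly from the constraints (Theorem 3). Two assertions of [1, Theorem 9] fail in a two-type example, so that theorem cannot be proved as printed. We give conditions under which they hold and prove its other assertions.

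We do not revisit the master's choice of the total reward or the complete-information game.

### 1.1 Related Work

Incentive mechanisms for mobile sensing are surveyed in [2]. The only earlier proof of the threshold theorem that we know is [1, Appendix C]. It separates three ranges of the threshold, differentiates the payoff at a supposed root, and estimates the derivative to show that it is negative. Our proof has no such case analysis and does not need a density.

The monotonicity that we use is a classical fact about monotone likelihood ratios [3]. Its weak form also follows from a result of Broman *et al.* on conditioned Bernoulli sums [4, Proposition 1.1]. Peña *et al.* [5] count symmetric equilibria of games with a fixed sequence of gains by the variation diminishing property of Bernstein polynomials. We need none of these theorems. We do borrow the device of dividing a polynomial by a power of its variable, which comes from Laguerre's treatment of Descartes' rule of signs [6]. Our contribution is to reduce the threshold theorem to one use of that device.

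In contract design, a binding monotonicity constraint is usually handled by ironing [7], [8], [9]. Pricing a menu one increment at a time is also standard [10]. Our rule for the lowest hired type is an instance of the threshold principle for convex optimization under order constraints [11]. We prove the instance directly and claim no novelty for the principle.

## 2 Collaborations on Data Acquisition

### 2.1 System Model

We use Model (A) of [1]. There are $N$ users with independent costs $C_i$, each with distribution function $F$. Each user knows only his own cost. The master announces a reward $R>0$ and a required number $n_0\ge1$ of collaborators. If $n$ users collaborate, collaborator $i$ receives
$$
\Big(\frac Rn-C_i\Big)\mathbf 1_{\{n\ge n_0\}},
$$
and a user who declines receives zero. As in [1], a user collaborates whenever his expected payoff from doing so is nonnegative.

Suppose that the other users collaborate independently with probability $p$. A collaborator with cost $c$ then expects
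$$
U(c,p)=\mathbb E\Big[\Big(\frac R{m+1}-c\Big)\mathbf 1_{\{m+1\ge n_0\}}\Big],\qquad m\sim B(N-1,p). \tag{1}
$$
The equilibrium equation of [1] is $\Phi(\gamma)=0$, where $\Phi(\gamma)=U(\gamma,F(\gamma))$. An equilibrium is *symmetric* if all users follow the same strategy.

### 2.2 The Equilibrium Threshold

**Theorem 1 (Stage II under Asymmetrically Incomplete Information).** *Let $n_0<N$, and let $F$ be continuous with $F(R/n_0)>0$. Then $\Phi$ has exactly one root $\gamma^*$ with $F(\gamma^*)>0$. In the unique symmetric equilibrium, user $i$ collaborates if and only if $C_i\le\gamma^*$, and no mixed strategy does better. Moreover,*
$$
\frac RN\le\gamma^*<\frac R{n_0},
$$
*and the first inequality is strict if and only if $F(R/N)<1$.*

The proof is in Appendix A.

Intuitively, a user pays and is paid only when the collaboration succeeds. He therefore compares his cost with $R\,s(p)$, where $s(p)$ is his expected fraction of the reward *given success*. This fraction falls from $1/n_0$ to $1/N$ as $p$ rises, so $\gamma=R\,s(F(\gamma))$ has exactly one solution.

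The statement in [1] lists no hypotheses. Its proof uses $n_0<N$, $F(\gamma^*)>0$, differentiability of $F$, and $\Phi(R/N)>0$, which requires $F(R/N)<1$. Theorem 1 thus contains everything proved there. None of its qualifications can simply be dropped:

- If $n_0\ge2$, every $\gamma$ with $F(\gamma)=0$ is a trivial root of $\Phi$.
- If $F(R/n_0)=0$, there is no root with $F(\gamma)>0$.
- If $n_0=N$, the two bounds coincide.
- If all costs equal $\mu$ and $n_0\mu<R<N\mu$, there is no root with $F(\gamma)>0$.
- Asymmetric equilibria can exist. Take $N=2$, $n_0=1$, $R=1$ and costs uniform on $[0.6,0.9]$. It is an equilibrium for one user always to collaborate and the other never to do so.

### 2.3 Parameter Changes and General Costs

The next result is [1, Theorem 5].

**Theorem 2 (Monotonicity of the Threshold).** *Fix a continuous $F$. Among parameters with $n_0<N$, $F(R/n_0)>0$ and $F(R/N)<1$, the threshold $\gamma^*$ is strictly increasing in $R$ and strictly decreasing in $N$ and in $n_0$.*

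The proof is in Appendix B.

When $F$ has atoms, we drop the tie-breaking convention and let indifferent users randomize.

**Proposition 1 (Arbitrary Cost Distributions).** *Let $n_0<N$ and $P(C_i<R/n_0)>0$. Exactly one $p^*\in(0,1]$ is the collaboration probability of a symmetric equilibrium. In that equilibrium there is a threshold $\gamma^*\in[R/N,R/n_0)$ such that users with lower costs collaborate, users with higher costs decline, and $U(\gamma^*,p^*)=0$.*

The proof is in Appendix C. When all costs equal $\mu$ and $n_0\mu<R<N\mu$, this gives the mixed equilibrium of [1, Theorem 2].

## 3 Collaborations on Distributed Computing

### 3.1 System Model

There are $I$ user types with unit costs $K_1>\dots>K_I>0$. Each of $N$ users independently has type $i$ with probability $q_i>0$, and $n_i$ is the number of type-$i$ users. Type $i$ has capacity $\bar t_i>0$, and the master's preference for its work is $\theta_i>0$.

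The master chooses rewards $r_i$ and tasks $t_i\in[0,\bar t_i]$ to maximize
$$
\mathbb E\sum_{i=1}^I\big(\theta_i\log(1+n_it_i)-n_ir_i\big)
$$
subject to individual rationality and incentive compatibility:
$$
r_i-K_it_i\ge0,\qquad r_i-K_it_i\ge r_j-K_it_j\qquad\text{for all }i,j. \tag{2}
$$

Type $i$ is *hired* if $t_i>0$. Under complete information the master pays exactly the cost of the work, and so hires the types in $\mathcal I_C=\{i:\theta_i>K_i\}$. Under incomplete information, [1, Theorem 9] asserts that he hires
$$
\mathcal A=\Big\{i:\ \mathbb E\Big[n_i(\theta_i-K_i)-(K_i-K_{i+1})\sum_{j>i}n_j\Big]>0\Big\},
$$
where the second term is absent for $i=I$. It also asserts that at most $|\mathcal I_C|$ types are hired.

### 3.2 Contract Design under Asymmetrically Incomplete Information

Define
$$
S_j=\sum_{i\ge j}q_i(\theta_i-K_j)\quad(1\le j\le I),\qquad S_{I+1}=0,
$$
and let $\ell$ be the largest index at which $S_j$ is maximal. A set of types is *upward closed* if it equals $\{k,\dots,I\}$ for some $k\le I+1$.

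**Theorem 3 (Optimal Contract).** *In the model of Section 3.1 an optimal contract exists, and every optimal contract has the following properties.*

1. *The hired types are exactly those with $i\ge\ell$. The other types receive $(r_i,t_i)=(0,0)$.*
2. *Tasks and rewards are nondecreasing in the type. The lowest hired type has payoff zero, and payoffs increase strictly across the hired types.*
3. *The hired set equals $\mathcal A$ if and only if $\mathcal A$ is upward closed. If $\mathcal A$ or $\mathcal I_C$ is upward closed, the hired set is contained in $\mathcal I_C$.*

The proof is in Appendix D.

Intuitively, a small amount of work offered at unit price $K_j$ is accepted by the types $i\ge j$. To first order it earns the master $S_j$ per user and per unit. The best such price determines who is hired.

The conditions in part 3 cannot be omitted. Take
$$
I=2,\qquad q_1=q_2=\tfrac12,\qquad (K_1,K_2)=(2,1),\qquad(\theta_1,\theta_2)=(5,\tfrac12).
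$$
These values are allowed in [1], which places no ordering on the $\theta_i$. Here $(S_1,S_2,S_3)=(\tfrac34,-\tfrac14,0)$, so both types are hired. However, $\mathcal A=\mathcal I_C=\{1\}$. Both the formula and the cardinality bound of [1, Theorem 9] therefore fail.

## 4 Conclusion

For data acquisition, the threshold theorem follows from the decrease of a user's expected share given success, and that decrease can be seen term by term. For distributed computing, the hired types are determined by the best price for a first small amount of work.

Both arguments use the form of the payoffs. In particular, our first argument does not apply to Model (B) of [1], where users bear their costs even when the collaboration fails.

## Appendix A: Proof of Theorem 1

For $p\in[0,1]$ and $n_0\le n\le N$, put
$$
w_n=\binom{N-1}{n-1}p^{\,n-n_0}(1-p)^{N-n},\qquad s(p)=\frac{\sum_n w_n/n}{\sum_n w_n},
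$$
with $0^0=1$. As a weighted average of the numbers $1/n$, the function $s$ is continuous, equals $1/n_0$ at $p=0$ and $1/N$ at $p=1$, and lies strictly between these values otherwise. Writing $n=m+1$ in (1) gives
$$
U(c,p)=p^{\,n_0-1}\Big(\sum_n w_n\Big)\big(R\,s(p)-c\big). \tag{3}
$$

*The function $s$ is strictly decreasing.* Fix $p\in(0,1)$ and let $z=1/s(p)$. At any $p'\in(0,1)$ the weights are proportional to $\binom{N-1}{n-1}x^n$, where $x=p'/(1-p')$. Hence $s(p')-s(p)$ has the sign of
$$
\sum_{n=n_0}^N\binom{N-1}{n-1}\Big(\frac1n-\frac1z\Big)x^{\,n-z}. \tag{4}
$$
In each nonzero term, the coefficient and the exponent have opposite signs. So each such term strictly decreases in $x$. The sum vanishes at $p'=p$, and is therefore negative for $p'>p$.

*The root.* It follows that
$$
G(\gamma)=R\,s(F(\gamma))-\gamma
$$
is continuous and strictly decreasing. We have $G(R/n_0)<0$ because $F(R/n_0)>0$. Also $G(R/N)\ge0$, with equality exactly when $F(R/N)=1$. Thus $G$ has a single zero $\gamma^*$, which satisfies the stated bounds. Further, $F(\gamma^*)>0$, since otherwise $\gamma^*=R\,s(0)=R/n_0$. By (3), $\Phi$ and $G$ have the same zeros wherever $F>0$.

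*The equilibrium.* Let each user collaborate with probability $p$. By (3), every user with cost at most $R/n_0$ would collaborate if $p=0$, so an equilibrium has $p>0$. For $p>0$, (3) shows that the best response, among pure or mixed strategies, is to collaborate exactly when the cost is at most $\gamma=R\,s(p)$. This response reproduces $p$ if and only if $p=F(\gamma)$. The symmetric equilibria are thus the threshold rules with $G(\gamma)=0$, that is, with $\gamma=\gamma^*$. ∎

## Appendix B: Proof of Theorem 2

Let $p=F(\gamma^*)$. The strict bounds on $\gamma^*=R\,s(p)$ give $0<p<1$. Since $G$ is strictly decreasing, it suffices to see how each parameter moves $R\,s(p)$ at this fixed $p$.

Raising $R$ raises $R\,s(p)$. Raising $n_0$ by one removes the largest value from the average $s(p)$, and so lowers it.

For $N$ we use the reweighting observed in [1, Appendix D]. Let $T_n$ be the terms of (4) at $p'=p$, so that $\sum_nT_n=0$. Replacing $N$ by $N+1$ multiplies $T_n$ by $N/(N+1-n)$ and appends a negative term. The multiplier increases with $n$, and $T_n$ has the sign of $z-n$, where $z<N$. The new sum is therefore less than
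$$
\frac N{N+1-z}\sum_nT_n=0.
$$
Hence $s(p)$ falls. Larger changes in $n_0$ or $N$ follow by repeating these steps at the same $p$. ∎

## Appendix C: Proof of Proposition 1

The function $s$ does not depend on $F$. By (3), a number $p>0$ is the collaboration probability of a symmetric equilibrium exactly when
$$
F(\gamma-)\le p\le F(\gamma),\qquad\text{where }\gamma=R\,s(p). \tag{5}
$$
If $p<p'$ both satisfied (5), their thresholds would satisfy $\gamma'<\gamma$. Then $p'\le F(\gamma')\le F(\gamma-)\le p$, a contradiction.

For existence, let $\gamma^*=\sup\{\gamma:G(\gamma)\ge0\}$, which lies in $[R/N,R/n_0]$. One-sided limits give
$$
R\,s(F(\gamma^*))\le\gamma^*\le R\,s(F(\gamma^*-)).
$$
By continuity of $s$, some $p^*\in[F(\gamma^*-),F(\gamma^*)]$ has $R\,s(p^*)=\gamma^*$. If $p^*=0$, then $\gamma^*=R/n_0$ and $F(\gamma^*-)=0$, contrary to the hypothesis. So $p^*>0$, whence (5) holds and $\gamma^*<R/n_0$. Finally, (3) gives $U(\gamma^*,p^*)=0$. ∎

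## Appendix D: Proof of Theorem 3

*Rewards.* Put $r_0=t_0=0$ and $d_j=t_j-t_{j-1}$. The constraints (2) give $r_j-r_{j-1}\ge K_jd_j$ for $j\ge1$, and $r_j-r_{j-1}\le K_{j-1}d_j$ for $j\ge2$. Together with $t_1\ge0$, they force
$$
d_j\ge0,\qquad r_i\ge\sum_{j\le i}K_jd_j. \tag{6}
$$
Conversely, take nondecreasing tasks within the capacities, and set each reward equal to its bound in (6). Type $i$ obtains $\sum_{j\le k}(K_j-K_i)d_j$ from item $k$. The summands are nonnegative for $j\le i$ and nonpositive for $j>i$, so (2) holds.

Every optimal contract therefore uses these rewards, and one exists by compactness of the set of tasks. Its expected profit is
$$
N\sum_{j=1}^IS_jd_j-\sum_{i=1}^IL_i(t_i),\qquad L_i(t)=\theta_i\,\mathbb E\big[n_it-\log(1+n_it)\big]. \tag{7}
$$
Each $L_i$ is strictly increasing on $[0,\infty)$, and $L_i(t)=O(t^2)$ as $t\to0$.

*Part 1.* Let $h$ be the lowest hired type of an optimal contract, with $h=I+1$ if none is hired. We compare $h$ with each other index $j\le I+1$.

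- If $j>h$, subtract $t_h$ from each of $t_h,\dots,t_{j-1}$. The first term of (7) changes by $Nt_h(S_j-S_h)$, and $\sum_iL_i(t_i)$ strictly falls. Optimality forces $S_j<S_h$.
- If $j<h$, raise $t_j,\dots,t_{h-1}$ from $0$ to a small $\varepsilon>0$. The profit changes by $N\varepsilon(S_j-S_h)+O(\varepsilon^2)$. Optimality forces $S_j\le S_h$.

Both changes keep the tasks nondecreasing and within the capacities. Hence $h=\ell$. Equality in (6) gives zero rewards to the types below $\ell$.

*Part 2.* Tasks and rewards are nondecreasing by the first step. The payoff $u_i=\sum_{j\le i}(K_j-K_i)d_j$ vanishes for $i\le\ell$. For $\ell\le i<I$,
$$
u_{i+1}-u_i=(K_i-K_{i+1})t_i>0.
$$

*Part 3.* The expectation defining $\mathcal A$ equals $N(S_i-S_{i+1})$. If $\mathcal A=\{k,\dots,I\}$, then $S_j$ is nondecreasing up to $k$ and strictly decreasing afterwards, so $\ell=k$. Conversely, the hired set is always upward closed, so it can equal $\mathcal A$ only in this case.

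The definition of $\mathcal A$ gives $\mathcal A\subseteq\mathcal I_C$, which proves the inclusion when $\mathcal A$ is upward closed. Suppose instead that $\mathcal I_C$ is upward closed and some type is hired. Then $S_\ell>S_{\ell+1}$, so $\ell\in\mathcal A\subseteq\mathcal I_C$, and hence $\{\ell,\dots,I\}\subseteq\mathcal I_C$. ∎
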